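\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\law}{\overset{\textit{law}}{\Rightarrow}}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{thm}{{\it Theorem}}[section]
\newtheorem{Lemma}{{\it Lemma}}[section]
\newtheorem{rem}{{\it Remark}}[section]

\title{Limit laws of the MLE for the unit root autoregressive process under stationary Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the Maximum Likelihood Estimator (MLE) for an autoregressive process of order $p$ with a unit root, driven by an arbitrary regular stationary Gaussian noise. We find the exact rate of convergence, all possible limit laws and the domain of attraction of each of them. A limit law exists if and only if the Abel sum of the covariances varies regularly and an explicit functional of the partial correlations converges. The limits form a two-parameter family which contains the Dickey--Fuller, fractional Ornstein--Uhlenbeck and Cauchy laws. The results are illustrated on moving average, fractional and oscillating noises.
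\end{abstract}

\section{Statement of the problem}
\subsection{Introduction}
For autoregressive (AR) models with white noise, the behavior of the MLE at a unit root is classical: the rate is $N$ and the limit is the Dickey--Fuller law (see, \textit{e.g.}, \cite{ChanWei,DF,White}). For dependent noises most of the literature concerns the least squares estimator, whose limit is derived from an invariance principle for the noise (see \cite{Phillips} for short memory and \cite{BuchmannChan,Sowell} for long memory).

The exact likelihood has been analyzed at a unit root for particular classes of noises. Elliott, Rothenberg and Stock \cite{ERS} showed that it has the same limit as for white noise when the noise is a short memory linear process with positive spectral density. In continuous time, Kleptsyna and Le Breton \cite{KLB} constructed the MLE for the fractional Ornstein--Uhlenbeck process, and Tanaka \cite{Tanaka} computed its distribution, including at zero drift.

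Brouste, Cai and Kleptsyna \cite{BCK} considered an \emph{arbitrary} regular stationary Gaussian noise. They proved that in the stable case the limit law of the MLE does not depend on the noise (see also \cite{Soltane}). At a unit root they obtained strong consistency for $p=1$, but no rate and no limit law.

We settle the unit root case in the same generality. The limit now depends on the noise, through exactly two numbers, and we give a necessary and sufficient condition for its existence. The closest result of this kind that we know belongs to approximation theory. Eichinger, Luki\'c and Woracek \cite{ELW} proved that Christoffel--Darboux kernels have a regularly varying scaling limit if and only if the measure varies regularly. For our necessity statement the input is only the convergence in law of one real random variable, under a normalization about which nothing is assumed.

\subsection{Statement of the problem}
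We observe $X^{(N)}=(X_1,\dots,X_N)^*$, where $*$ denotes transposition and
\begin{equation}\label{ARp}
X_n=\sum_{i=1}^p\vartheta_iX_{n-i}+\xi_n,\quad n\ge1,\qquad X_n=0,\quad n\le0 .
\end{equation}
The noise $\xi$ is a centered stationary Gaussian sequence with known covariance $\rho$, $\rho(0)=1$. It is regular, that is,
\begin{equation}\label{regular}
\rho(k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda,\qquad \int_{-\pi}^{\pi}|\ln f(\lambda)|\,d\lambda<\infty .
\end{equation}
The true parameter has one unit root, and its other roots are stable:
\begin{equation}\label{unit}
1-\sum_{i=1}^p\vartheta_iz^i=(1-z)\Phi(z),\qquad \Phi(z)\ne0\ \text{ for }|z|\le1 .
\end{equation}
Let $\hat\vartheta_N$ be the MLE over $\mathbb R^p$. The unit root is expressed by $\sum_i\vartheta_i=1$, so the quantity of interest is
$$
\hat\delta_N=\frac1{\Phi(1)}\Big(\sum_{i=1}^p\hat\vartheta_{N,i}-1\Big).
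$$
For $p=1$ this is $\hat\vartheta_N-1$. We ask when $\hat\delta_N$ has a limit law under some normalization, and which laws can appear. Assumptions \eqref{ARp}--\eqref{unit} are in force throughout.

The argument has three parts. We first write the normalized estimator as a functional of a two-dimensional Gaussian martingale and compute the associated Laplace transform. We then show that the law of this functional, even when known only up to scale, determines two characteristics of the martingale. Finally, a Tauberian lemma shows that the convergence of one of them forces regular variation.

Section~\ref{Results} states the results and gives examples. Sections~\ref{prelim} and~\ref{aux} contain the preliminaries and the auxiliary results, and the theorems are proved in Section~\ref{proofs}.

\section{Results and illustrations}\label{Results}
\subsection{Results}
Let $(\beta_n)_{n\ge1}$ be the partial correlation coefficients of $\xi$, and put
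\begin{equation}\label{defh}
h_n=\prod_{j=1}^{n-1}\frac{1-\beta_j}{1+\beta_j},\quad A_N=\sum_{n=1}^Nh_n,\quad B_N=\sum_{n=1}^N\frac1{h_n},\quad s_N=\sqrt{A_NB_N},\quad \tau_N=\frac N{s_N}.
\end{equation}
By the Cauchy--Schwarz inequality $s_N\ge N$, so $0<\tau_N\le1$. The first result says that $s_N$ is always the exact rate.

\begin{thm}\label{rate}
For every regular noise the sequence $s_N\hat\delta_N$ is tight, and none of its limit points in law has an atom at $0$.
\end{thm}

For $0\le H\le1$ set $\tau^*(H)=2\sqrt{H(1-H)}$. Given $0<H<1$ and $0\le\tau\le\tau^*(H)$, let $(U_t,V_t)$ be a continuous Gaussian martingale, started at $0$, with
$$
\langle U\rangle_t=t^{2-2H},\qquad\langle V\rangle_t=t^{2H},\qquad\langle U,V\rangle_t=\tau t .
$$
We denote by $\mathcal D(H,\tau)$ the law of
\begin{equation}\label{limit}
\frac{2\,(U_1V_1-\tau)}{\displaystyle\int_0^1\big(2Ht^{2H-1}U_t^2+2\tau U_tV_t+(2-2H)t^{1-2H}V_t^2\big)\,dt}\,.
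\end{equation}
We let $\mathcal D(0,0)=\mathcal D(1,0)$ be the law of twice a standard Cauchy variable. Note that $\mathcal D(\frac12,1)$ is the Dickey--Fuller law and that $\mathcal D(H,\tau)=\mathcal D(1-H,\tau)$. Finally, let
$$
m(r)=\sum_{k\in\mathbb Z}\rho(k)\,r^{|k|},\qquad 0<r<1 .
$$
Our main result is the following.

\begin{thm}\label{main}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] For some constants $c_N>0$, the sequence $c_N\hat\delta_N$ converges in law to a limit which is not identically $0$.
\item[(ii)] The function $u\mapsto m(1-u)$ is regularly varying at $0$, and $\tau_N$ converges.
\end{enumerate}
In this case write the index of regular variation as $1-2H$ and let $\tau=\lim\tau_N$. Then $0\le H\le1$, $0\le\tau\le\tau^*(H)$, the ratio $c_N/s_N$ has a finite positive limit, and
$$
s_N\hat\delta_N\ \law\ \mathcal D(H,\tau).
$$
Every law $\mathcal D(H,\tau)$ is the limit for some regular noise. The laws $\mathcal D(H,\tau)$ and $\mathcal D(H',\tau')$ coincide up to a positive scale factor only if $\tau'=\tau$ and $H'\in\{H,1-H\}$.
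\end{thm}

The next theorem locates the familiar cases in this family.

\begin{thm}\label{classical}
(a) The sequence $N\hat\delta_N$ converges to the Dickey--Fuller law if and only if $A_NB_N/N^2\to1$.

(b) If the density $f$ is regularly varying at $0$ with index $1-2H$, $0<H<1$, then (ii) holds with this $H$ and with $\tau=\tau^*(H)$. Consequently $N\hat\delta_N/\tau^*(H)\law\mathcal D(H,\tau^*(H))$.
\end{thm}

\begin{rem}\label{variance}
Let $0<H<1$. By Karamata's Tauberian theorem for Stieltjes transforms \cite[Theorem 1.7.4]{BGT}, $m(1-u)$ varies regularly with index $1-2H$ if and only if $\int_0^uf$ does so with index $2-2H$. By \cite[Theorem 1.1]{DU} this is equivalent to the regular variation of $\mathrm{Var}(\xi_1+\dots+\xi_N)$ with index $2H$. This is the usual condition for the partial sums to be attracted to a fractional Brownian motion. The parameter $\tau$ carries information which that invariance principle does not contain.
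\end{rem}

\begin{rem}
A simple root at $-1$ reduces to \eqref{unit} on replacing $X_n$ by $(-1)^nX_n$. Multiple and non-real unit roots are not treated here.
\end{rem}

\subsection{Illustrations}
\paragraph{Autoregressive and moving average noises}
If $f$ is continuous and positive at $0$, Theorem~\ref{classical}(b) gives the Dickey--Fuller limit, in agreement with \cite{ERS}. Away from $0$ nothing is needed beyond \eqref{regular}.

For the MA(1) noise with $\rho(1)=-\frac12$ we have $m(1-u)=u$, $\beta_n=-1/(n+1)$ and $h_n=n(n+1)/2$. Hence $s_N^2\sim N^3/3$, and $N^{3/2}\hat\delta_N$ converges to $2\sqrt3$ times a standard Cauchy variable.

\paragraph{Fractional noises}
Theorem~\ref{classical}(b) covers fractional Gaussian noise, stationary invertible fractional ARIMA noises and finite independent sums of these. For $H>\frac12$, the representation in \cite{KLB} identifies the limit of $N\hat\delta_N$ as the law of the MLE for a fractional Ornstein--Uhlenbeck process with zero drift, observed on $[0,1]$.

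\paragraph{Oscillating noises}
The laws with $\tau<\tau^*(H)$ are produced by the regular noises with
\begin{equation}\label{osc}
h_n=n^{1-2H}\exp\big(b_n\sin(n^{1/4}-1)\big).
\end{equation}
We show in Section~\ref{proofmain} that a constant $b_n=b$ gives $\tau=\tau^*(H)/I_0(b)$, where $I_0$ is the modified Bessel function. For $H=\frac12$ and $b_n=b\ln n$, $b>0$, we get $m(r)\to1$ as $r\to1$ and $s_N=N^{1+b+o(1)}$. By the theorems quoted in Remark~\ref{variance}, the variance of the partial sums is then equivalent to $N$, exactly as for white noise. Yet the rate of the MLE can be an arbitrarily large power of $N$, and the limit is $\mathcal D(\frac12,0)$.

\section{Preliminaries}\label{prelim}
Below, $K$ denotes positive constants which do not depend on $N$.

\subsection{Stationary Gaussian sequences}
The map $z^{n-1}\mapsto\xi_n$ is an isometry from the polynomials in $L^2(f\,d\lambda/2\pi)$, $z=e^{i\lambda}$, onto the linear span of $\xi_1,\xi_2,\dots$. It sends the orthonormal polynomial $\varphi_{n-1}$ to the normalized innovation $\varepsilon_n$, and the $\varepsilon_n$ are i.i.d.\ $\mathcal N(0,1)$. With $\varphi_n^\sharp(z)=z^n\varphi_n(1/z)$, the Levinson--Durbin (Szeg\H o) recursion reads
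\begin{equation}\label{szego}
\varphi_n^\sharp\pm\varphi_n=(h_{n+1}/h_n)^{\pm1/2}\big(\varphi_{n-1}^\sharp\pm z\varphi_{n-1}\big).
\end{equation}
In particular $\varphi_{n-1}(1)^2=h_n$. We use the following classical facts \cite[Chapters 1--3]{Simon}.
\begin{enumerate}
\item[(S1)] Every sequence in $(-1,1)$ is the sequence of partial correlations of a unique symmetric probability measure on the circle. The logarithm of its density is integrable if and only if $\sum\beta_n^2<\infty$. Its mass at $z=1$ is $(\sum_n\varphi_n(1)^2)^{-1}$.
\item[(S2)] For $|z|<1$, with $\mathcal P$ denoting the Poisson integral,
$$
|\varphi_n^\sharp(z)|^2-|\varphi_n(z)|^2=(1-|z|^2)\sum_{j<n}|\varphi_j(z)|^2\le e^{-\mathcal P[\ln f](z)} .
$$
\item[(S3)] Let $\tilde\varphi_n$ be the polynomials associated with $(-\beta_n)$. For $0<r<1$ we have $\tilde\varphi_n^\sharp(r)/\varphi_n^\sharp(r)\to m(r)=\mathcal P[f](r)$. Since $\beta_n\to0$, the ratios $\varphi_n(r)/\varphi_n^\sharp(r)$ and $\tilde\varphi_n(r)/\tilde\varphi_n^\sharp(r)$ tend to $0$.
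\end{enumerate}

\subsection{Model Transformation}
Let $\Gamma_N=LL^*$ be the Cholesky decomposition of the covariance matrix of $(\xi_1,\dots,\xi_N)^*$. This vector equals $L\varepsilon$, where $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)^*$. Let $S$ be the $N\times N$ lower shift matrix and
$$
T=L^{-1}SL,\qquad R_0=T(I-T)^{-1},\qquad R_j=T^j\Phi(T)^{-1}\quad(1\le j<p).
$$
If a polynomial $P$ corresponds to $v^*\varepsilon$, then $(P(z)-P(0))/z$ corresponds to $v^*T\varepsilon$, and $\partial P=(P(z)-P(1))/(z-1)$ corresponds to $v^*R_0\varepsilon$. Apply $\partial$ to \eqref{szego} and use $\partial(zP)=P+\partial P$. By induction, $h_{n+1}^{-1/2}\partial(\varphi_n+\varphi_n^\sharp)$ and $h_{n+1}^{1/2}\partial(\varphi_n-\varphi_n^\sharp)$ correspond respectively to
$$
\mathsf V_n=\sum_{i\le n}h_i^{-1/2}\varepsilon_i\qquad\text{and}\qquad\mathsf U_n=\sum_{i\le n}h_i^{1/2}\varepsilon_i .
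$$
Therefore
\begin{equation}\label{R0}
(R_0\varepsilon)_n=\tfrac12\big(h_n^{-1/2}\mathsf U_{n-1}+h_n^{1/2}\mathsf V_{n-1}\big),\qquad
\varepsilon^*R_0\varepsilon=\tfrac12\big(\mathsf U_N\mathsf V_N-\|\varepsilon\|^2\big).
\end{equation}
This is the two-dimensional Markov representation used in \cite{BCK}, which becomes diagonal at the unit root.

We embed these expressions in a compact family. Let $\mathcal S$ be the set of functions
$$
\Sigma(x)=\begin{pmatrix}A(x)&C(x)\\C(x)&B(x)\end{pmatrix},\qquad0\le x\le2,
$$
with nonnegative definite increments, such that $\Sigma(0)=0$, $\tr\Sigma(x)=x$, $A(2)=B(2)=1$ and $C(2)\ge0$. The entries are $1$-Lipschitz, so $\mathcal S$ is compact for uniform convergence. For $\Sigma\in\mathcal S$, let $(U,V)$ be a continuous Gaussian martingale, started at $0$, with bracket $\Sigma$. Define
\begin{gather*}
\tau(\Sigma)=C(2),\qquad J(\Sigma)=1-\int_0^2B^2\,dA-\int_0^2A^2\,dB,\\
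M(\Sigma)=\tfrac12\big(U(2)V(2)-\tau(\Sigma)\big),\qquad Q(\Sigma)=\tfrac14\int_0^2\big(U^2\,dB+2UV\,dC+V^2\,dA\big),
\end{gather*}
and $\zeta(\Sigma)=M(\Sigma)/Q(\Sigma)$.

Extend $A_n$ and $B_n$ to real arguments by linear interpolation, with $A_0=B_0=0$. Let $\Sigma_N\in\mathcal S$ be the path $(A,B,C)=(A_x/A_N,\,B_x/B_N,\,x/s_N)$, $0\le x\le N$, reparametrized by its trace. Then $\tau(\Sigma_N)=\tau_N$.

Take a Brownian motion $\mathcal W$ with $\mathcal W_n-\mathcal W_{n-1}=\varepsilon_n$, and extend $\mathsf U$, $\mathsf V$ to real times as the integrals of $h_{\lceil x\rceil}^{\pm1/2}$ with respect to $\mathcal W$. We realize the martingale attached to $\Sigma_N$ as $(\mathsf U/\sqrt{A_N},\mathsf V/\sqrt{B_N})$. For $n-1<x\le n$,
$$
\tfrac12\big(h_n^{-1/2}\mathsf U_x+h_n^{1/2}\mathsf V_x\big)=(R_0\varepsilon)_n+\mathcal W_x-\mathcal W_{n-1},
$$
and the squared $L^2(0,N)$ norm of the left-hand side is $s_N^2Q(\Sigma_N)$. Since $s_N\ge N$, this and \eqref{R0} give
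\begin{equation}\label{embed}
\frac{\varepsilon^*R_0\varepsilon}{s_N}=M(\Sigma_N)+O_{\Pro}(N^{-1/2}),\qquad
\frac{\|R_0\varepsilon\|}{s_N}=Q(\Sigma_N)^{1/2}+O_{\Pro}(N^{-1/2}).
\end{equation}

\subsection{Maximum Likelihood Estimator}\label{mle}
The MLE minimizes $\|L^{-1}(I-\sum_i\vartheta_i'S^i)X^{(N)}\|^2$ over $\vartheta'\in\mathbb R^p$. Since $\Phi(1)\ne0$, the identity
$$
1-\sum_{i=1}^p\vartheta_i'z^i=(1-z)\Phi(z)-d_0\,z\Phi(z)-(1-z)\sum_{j=1}^{p-1}d_jz^j
$$
defines an affine bijection between $\vartheta'$ and $(d_0,\dots,d_{p-1})$, with $d_0=(\sum_i\vartheta_i'-1)/\Phi(1)$. As $X^{(N)}=(I-S)^{-1}\Phi(S)^{-1}L\varepsilon$, the criterion equals $\|\varepsilon-\sum_jd_jR_j\varepsilon\|^2$. Thus $\hat\delta_N$ is the coefficient of $R_0\varepsilon$ in the least squares regression of $\varepsilon$ on $R_0\varepsilon,\dots,R_{p-1}\varepsilon$. It is a.s.\ uniquely defined for $N>p$.

\section{Auxiliary results}\label{aux}
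For a continuous nondecreasing curve $(A,B)$ starting at the origin, let $W(k)=(w_{ij}(k))$ be the solution along the curve of
\begin{equation}\label{transfer}
dW=k\begin{pmatrix}0&dB\\dA&0\end{pmatrix}W,\qquad W=I\ \text{ at the origin}.
\end{equation}
Then $\det W=1$. The diagonal entries are even in $k$ and the other two are odd. All Taylor coefficients in $k$ are iterated integrals of $dA$ and $dB$, so they are nonnegative.

For $\Sigma\in\mathcal S$, evaluate $W$ at the endpoint and put $G(c)=4c^{-2}w_{12}(c/2)\,w_{21}(c/2)$. This is an even entire function of exponential type. It depends continuously on $\Sigma$, because each iterated integral does and the $n$-fold ones are at most $2^n/n!$. We have $w_{12}=k+k^3\int B(1-B)\,dA+\cdots$, a symmetric formula for $w_{21}$, and $\int(B\,dA+A\,dB)=1$. Hence
\begin{equation}\label{Gexp}
G(c)=1+\tfrac14J(\Sigma)\,c^2+O(c^4).
\end{equation}
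With $\tau=\tau(\Sigma)$, set
\begin{equation}\label{defD}
D(a,c)=\Big(\cosh\frac{c\tau}2-\frac ac\sinh\frac{c\tau}2\Big)^2+\frac{c^2-a^2}4\,G(c),\qquad\Delta(c)=D(0,c).
\end{equation}
The function $\Delta$ is increasing on $[0,\infty)$, and $\Delta(c)\ge\max\{\cosh^2(c\tau/2),\,1+c^2/4\}$.

\begin{Lemma}\label{laplace}
Let $\Sigma\in\mathcal S$. For $c\ge0$ and $|a|<1$,
\begin{equation}\label{lap}
\Es\exp\big(aM-\tfrac12c^2Q\big)=e^{-a\tau/2}D(a,c)^{-1/2}.
\end{equation}
Under the probability $d\Pro_c=\Delta(c)^{1/2}e^{-c^2Q/2}\,d\Pro$, the variable $M$ has the law of $\frac12(\lambda_+\eta_1^2-\lambda_-\eta_2^2-\tau)$. Here $\eta_1,\eta_2$ are independent $\mathcal N(0,1)$, and $\lambda_\pm=\lambda_\pm(c)\ge0$ are determined by
\begin{equation}\label{factor}
D(a,c)=\Delta(c)(1-a\lambda_+)(1+a\lambda_-),\qquad a\in\mathbb R.
\end{equation}
Moreover $Q>0$ and $M\ne0$ a.s. The law of $\zeta(\Sigma)$ depends only on $\tau$ and on the curve $(A,B)$, and it is weakly continuous in $\Sigma$.
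\end{Lemma}

\begin{proof}
We use the linearized Riccati equation, as in \cite{BCK,KLB}. Let $\Pi=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $Y=(U,V)^*$ and $\Lambda=\frac14c^2\,\Pi\Sigma\Pi$. Then $c^2Q=\int Y^*\,d\Lambda\,Y$.

Consider a centered Gaussian measure on $\mathbb R^2$ with mass $(\det\Psi_1)^{-1/2}$ and covariance $\Psi_2\Psi_1^{-1}$. Convolution with $\mathcal N(0,F)$ replaces $\Psi_2$ by $\Psi_2+F\Psi_1$. Multiplication by $e^{-y^*Fy/2}$ replaces $\Psi_1$ by $\Psi_1+F\Psi_2$. Approximate $Q$ by Riemann sums and pass to the limit. We find that the image of $e^{-c^2Q/2}\Pro$ under $Y(2)$ is such a measure, with $\Psi_1,\Psi_2$ the terminal values of
$$
d\Psi_1=d\Lambda\,\Psi_2,\qquad d\Psi_2=d\Sigma\,\Psi_1,\qquad\Psi_1(0)=I,\quad\Psi_2(0)=0 .
$$
Since $M+\tau/2=\frac14Y(2)^*\Pi Y(2)$, the assertions up to \eqref{factor} hold with $\det(\Psi_1-\frac a2\Pi\Psi_2)$ in place of $D(a,c)$.

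The matrices $\Psi_\pm=\Psi_1\pm\frac c2\Pi\Psi_2$ satisfy $d\Psi_\pm=\pm\frac c2\,\Pi\,d\Sigma\,\Psi_\pm$, and $\Pi\,d\Sigma=\left(\begin{smallmatrix}dC&dB\\dA&dC\end{smallmatrix}\right)$. Their terminal values are therefore $e^{\pm c\tau/2}W(\pm c/2)$. Now
$$
\Psi_1-\tfrac a2\Pi\Psi_2=\tfrac12(1-a/c)\Psi_++\tfrac12(1+a/c)\Psi_- .
$$
By the parity of the $w_{ij}$ and the identity $w_{11}w_{22}=1+w_{12}w_{21}$, the determinant of this matrix is $D(a,c)$.

Since $\Delta(c)\to\infty$ as $c\to\infty$, we have $Q>0$ a.s., and $M$ clearly has no atoms. The last sentence follows from \eqref{lap} and the continuity of $G$ and $\tau$ in $\Sigma$.
\end{proof}

The necessity part of Theorem~\ref{main} rests on the next two lemmas.

\begin{Lemma}\label{ident}
Let $\Sigma,\tilde\Sigma\in\mathcal S$ and $\kappa>0$. If $\zeta(\tilde\Sigma)$ and $\kappa\zeta(\Sigma)$ have the same law, then $\tau(\tilde\Sigma)=\tau(\Sigma)$, $\kappa=1$ and $J(\tilde\Sigma)=J(\Sigma)$.
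\end{Lemma}

\begin{proof}
We shall use the identity
\begin{equation}\label{gamma}
Q^{-\sigma}=\frac2{\Gamma(\sigma)}\int_0^\infty\Big(\frac{c^2}2\Big)^{\sigma}e^{-c^2Q/2}\,\frac{dc}c,\qquad\sigma>0 .
\end{equation}

\emph{Step 1: the sign determines $\tau$.} For $c=0$ we have $\lambda_\pm=(1\pm\tau)/2$. Hence
$$
\Pro(\zeta<0)=\Es F\big(1+v(\eta_2^2-1)\big),\qquad v=\frac{1-\tau}{1+\tau}\in[0,1],
$$
where $F$ is the $\chi_1^2$ distribution function, which is strictly concave on $[0,\infty)$. The right-hand side is strictly concave in $v$, and by Jensen's inequality it is maximal at $v=0$. So it is strictly decreasing, and $\Sigma$ and $\tilde\Sigma$ have the same $\tau$.

\emph{Step 2: the case $\tau=0$.} Put $y=\Delta^{-1/2}$. By \eqref{defD} and \eqref{factor}, $\lambda_+=\lambda_-=\sqrt{1-y^2}/c$. So \eqref{gamma} gives
$$
\Es|\zeta|^\sigma=K_\sigma\int_0^\infty v(c)^\sigma\,y(c)\,\frac{dc}c<\infty,\qquad v(c)=c\sqrt{1-y(c)^2},\quad0<\sigma<1,
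$$
where $K_\sigma$ depends only on $\sigma$. The same formula holds for $\kappa\zeta$ with $\Delta(c/\kappa)$ in place of $\Delta(c)$. Let $\Delta_1(c)=\Delta(c/\kappa)$, and let $\Delta_2$ be the function attached to $\tilde\Sigma$. By uniqueness for Mellin transforms, the image of $y\,dc/c$ under $v$ is the same for $\Delta_1$ and $\Delta_2$.

In both cases $v$ is an increasing diffeomorphism of $(0,\infty)$, so we can regard $c_i$ and $y_i$, $i=1,2$, as functions of $v$. We have
$$
y\,\frac{dc}c=y\,\frac{dv}v+d\Theta(y),\qquad\Theta(y)=\int_0^y\frac{x^2}{1-x^2}\,dx .
$$
Hence the difference $Z=\Theta(y_1)-\Theta(y_2)$ satisfies $vZ'=-(y_1-y_2)$. The function $\Theta'$ is increasing and $\Theta'(y_i)=1/(\Delta_i-1)\le K/c_i^2\le K/v^2$. So $Z$ has the sign of $y_1-y_2$ and $|Z|\le Kv^{-2}|y_1-y_2|$. It follows that
$$
(Z^2)'\le-2vZ^2/K .
$$
Also $|y_1-y_2|^3\le3|Z|$ and $c_i=v(1-y_i^2)^{-1/2}\sim v$ as $v\to\infty$. Therefore $y_1-y_2$ and $c_1-c_2$ are $O(e^{-\epsilon v^2})$ for some $\epsilon>0$.

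The functions $\Delta_i$ and their derivatives grow at most exponentially. Writing
$$
\Delta_1(c_1)-\Delta_2(c_1)=(y_2^2-y_1^2)\Delta_1(c_1)\Delta_2(c_2)+\Delta_2(c_2)-\Delta_2(c_1),
$$
we see that $\Delta_1-\Delta_2$ decays faster than every exponential on the positive half-line. An entire function of exponential type with this property vanishes identically, by the Phragm\'en--Lindel\"of principle. Thus $\Delta_1=\Delta_2$. When $\tau=0$ we have $\Delta(c)=1+c^2/4+Jc^4/16+\cdots$. So $\kappa=1$ and the two values of $J$ agree.

\emph{Step 3: for $\tau>0$, the two tails determine the scale.} Let $\ell=\liminf_{c\to\infty}c^{-1}\ln\Delta(c)$, so that $\tau\le\ell<\infty$. Write $\zeta_\pm$ and $M_\pm$ for positive and negative parts. We claim that
\begin{equation}\label{tails}
\limsup_{n\to\infty}\frac{(\Es\zeta_\pm^n)^{1/n}}n=\frac1{e\,r_\pm},\qquad
r_+=\ell+\tau,\quad r_-=\begin{cases}\ell^2/(4\tau),&\ell\le2\tau,\\ \ell-\tau,&\ell\ge2\tau.\end{cases}
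\end{equation}
By \eqref{gamma} with $c=nu$,
\begin{equation}\label{mom}
\Es\zeta_\pm^n=\frac{2n^{2n}}{(n-1)!}\int_0^\infty\Big(\frac{u^2}2\Big)^n\Delta(nu)^{-1/2}\,\Es_{nu}M_\pm^n\,\frac{du}u .
\end{equation}
Taking $a=\pm c$ in \eqref{factor} gives
$$
(1-c\lambda_+)(1+c\lambda_-)=\frac{e^{-c\tau}}{\Delta(c)},\qquad(1+c\lambda_+)(1-c\lambda_-)=\frac{e^{c\tau}}{\Delta(c)} .
$$
So $c\lambda_\pm<1$. As $c\to\infty$ we have $c\lambda_+\to1$, and also $c\lambda_-\to1$ if $\ell>\tau$. Let $I_+=(0,\infty)$ and $I_-=[\tau/2,\infty)$. By Lemma~\ref{laplace},
$$
\Pro_c(\pm M>x)\le2e^{-c(x\pm\tau/2)},\qquad x\in I_\pm,
$$
and the exponent is exact as $c\to\infty$ whenever $c\lambda_\pm\to1$. Consequently, locally uniformly in $u>0$,
$$
(\Es_{nu}M_\pm^n)^{1/n}\longrightarrow\sup_{x\in I_\pm}x\,e^{-u(x\pm\tau/2)},
$$
except possibly for the minus sign when $\ell=\tau$. In that exceptional case the supremum is still an upper bound. The value at $x=\tau/2$ is a lower bound, because $M\to-\tau/2$ in $\Pro_c$-probability.

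For all $u>0$ we have $(\Es_{nu}|M|^n)^{1/n}\le K(1+1/u)$ and $\Delta(nu)^{-1/2}\le2e^{-nu\tau/2}$. So small and large $u$ are negligible in \eqref{mom}. By Stirling's formula, the upper limit in \eqref{tails} is at most
$$
\sup_{x\in I_\pm}\ \sup_{u>0}\ \frac e2\,u^2x\,e^{-u(\ell\pm\tau+2x)/2}=\sup_{x\in I_\pm}\frac{8x}{e\,(\ell\pm\tau+2x)^2}=\frac1{e\,r_\pm}.
$$
For the reverse inequality let $(x_0,u_0)$ be the maximizer; in the exceptional case $x_0=\tau/2$. Choose $c_j\to\infty$ with $c_j^{-1}\ln\Delta(c_j)\to\ell$ and take $n=\lfloor c_j/u_0\rfloor$. Restrict \eqref{mom} to $[u_0-\epsilon,u_0]$, where $\Delta(nu)\le\Delta(c_j)$. Letting $j\to\infty$ and then $\epsilon\to0$ proves \eqref{tails}.

The ratio $r_-/r_+$ is unchanged when $\zeta$ is rescaled, and it is a strictly increasing function of $\ell/\tau\in[1,\infty)$. Hence $\Sigma$ and $\tilde\Sigma$ have the same $\ell$, and so the same $r_+$. By \eqref{tails}, $\kappa=1$.

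\emph{Step 4: for $\tau>0$, the behavior at zero determines $J$.} Let $\nu=(1-\tau^2)/4$ and $D_0(a)=D(a,0)=1-\tau a-\nu a^2$. For odd $i$, $D_0^{-i/2}$ is the moment generating function of $\frac14\big((1+\tau)\chi^2_i-(1-\tau)\tilde\chi_i^2\big)$, with independent chi-square variables. This variable has a density $\psi_i$, which is smooth and positive on $(0,\infty)$.

Differentiate \eqref{lap} with respect to $c^2/2$ at $c=0$. For $j=0,1,2$, we find that the measure $\Es[Q^j;\,M+\tau/2\in dx]$ is a finite linear combination of distributional derivatives of the $\psi_i$. So it has a smooth density $q_j$ on $(0,\infty)$. By \eqref{Gexp} and \eqref{defD}, the only term involving $J$ in the transform of $q_1$ is $-\frac1{16}Ja^2D_0^{-3/2}$. With $\psi=\psi_3$, this means that
\begin{equation}\label{q1}
q_1(\tau/2)=(\text{a function of }\tau)-\tfrac1{16}J\,\psi''(\tau/2).
\end{equation}
As $\sigma\uparrow1$ we have $(1-\sigma)\Es[Q^j|M|^{-\sigma}]\to2q_j(\tau/2)$. Also $|Q^\sigma-Q|\le K(1-\sigma)(1+Q^2)$ for $\frac12\le\sigma\le1$. Hence
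$$
(1-\sigma)\,\Es|\zeta|^{-\sigma}\longrightarrow2q_1(\tau/2),
$$
and the law of $\zeta$ determines the left-hand side of \eqref{q1}.

It remains to show that $\psi''(\tau/2)\ne0$. The identity $D_0\,(D_0^{-3/2})'=-\frac32D_0'\,D_0^{-3/2}$ translates into
$$
\nu x\,\psi''=(x-\tau/2)\,\psi+(\tau x+\nu)\,\psi',\qquad x>0 .
$$
Suppose that $\psi''$ vanishes at $x=\tau/2$. Then so does $\psi'$, and differentiating the equation gives $\nu x\psi'''=\psi>0$ at this point. Thus $(\ln\psi)''=0$ and $(\ln\psi)'''\ne0$ there, so $(\ln\psi)''$ changes sign. This is impossible: the $\chi_3^2$ density is log-concave, and log-concavity is preserved by scaling and convolution.
\end{proof}

We now describe the unnormalized curve $(A_x,B_x)_{x>0}$ on a logarithmic scale. The variable $t=\frac12\ln(A_xB_x)$ increases from $-\infty$ to $\infty$, and we write
\begin{equation}\label{defg}
A=e^{t-g(t)},\qquad B=e^{t+g(t)} .
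\end{equation}
The function $g$ is $1$-Lipschitz because $A$ and $B$ increase. Put $g_u(t)=g(u+t)-g(u)$ and $t_N=\ln s_N$. The curve of $\Sigma_N$ is the part $t\le0$ of the curve \eqref{defg} built from $g_{t_N}$. For $\gamma\in\mathbb R$ consider the condition
\begin{equation}\tag{$R_\gamma$}
\lim_{u\to\infty}g_u(t)=\gamma t\quad\text{for all }t\in\mathbb R .
\end{equation}
If it holds, then $|\gamma|\le1$ and the convergence is locally uniform.

\begin{Lemma}\label{tauber}
If $J(\Sigma_N)$ converges, then $(R_\gamma)$ holds for some $\gamma$.
\end{Lemma}

\begin{proof}
With integrals taken from the origin to the point of parameter $t$, let
$$
\mu_+(t)=1+\frac1{AB^2}\int B^2\,dA,\qquad\mu_-(t)=1+\frac1{A^2B}\int A^2\,dB .
$$
Then $1\le\mu_\pm\le2$ and $J(\Sigma_N)=3-\mu_+(t_N)-\mu_-(t_N)$. By \eqref{defg},
\begin{equation}\label{ode}
\mu_\pm'=4-(3\pm g')\mu_\pm\quad\text{a.e.},
\end{equation}
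so $\mu_\pm$ are Lipschitz. Since $\beta_n\to0$, we have $h_{n+1}/h_n\to1$. Hence $A_{N+1}/A_N\to1$ and $B_{N+1}/B_N\to1$, so $t_{N+1}-t_N\to0$. Therefore $\mu_++\mu_-$ converges as $t\to\infty$.

The unknown $g'$ cancels in the derivative of the product:
$$
(\mu_+\mu_-)'=4(\mu_++\mu_-)-6\,\mu_+\mu_- .
$$
It follows that $\mu_+\mu_-$ converges, and hence so does $(\mu_+-\mu_-)^2$. By continuity $\mu_+-\mu_-$ converges, so $\mu_+$ has a limit $\mu\in[1,2]$. By \eqref{ode}, $g'=4/\mu_+-3-(\ln\mu_+)'$. Integrating from $u$ to $u+t$ gives $(R_\gamma)$ with $\gamma=4/\mu-3$.
\end{proof}

The last lemma is a version of Kasahara's theorem on Krein strings \cite{Kasahara}, and its proof is the rescaling argument familiar in that theory (\textit{cf.} \cite{ELW}). We include it because we need the endpoints $\gamma=\pm1$. We use de Branges' uniqueness theorem \cite{deBranges}: a canonical system on $[0,\infty)$ whose $2\times2$ nonnegative definite Hamiltonian has trace one is determined a.e.\ by its Weyl function.

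\begin{Lemma}\label{weyl}
Condition $(R_\gamma)$ holds if and only if $m(1-u)$ is regularly varying at $0$ with index $-\gamma$.
\end{Lemma}

\begin{proof}
For the moment let $g$ be any $1$-Lipschitz function on $\mathbb R$. Consider the curve \eqref{defg}, completed by the segment of a coordinate axis which joins the origin to its limit at $t=-\infty$. Fix $k>0$. Along this curve,
$$
d\Big(\frac{w_{12}}{w_{11}}\Big)=\frac{k\,dB}{w_{11}^2},\qquad d\Big(\frac{w_{22}}{w_{21}}\Big)=-\frac{k\,dA}{w_{21}^2},\qquad
1\le\frac{w_{22}/w_{21}}{w_{12}/w_{11}}=1+\frac1{w_{12}w_{21}}\le1+\frac{e^{-2t}}{k^2}.
$$
So $w_{12}/w_{11}$ increases to a limit $\omega_g(k)\in(0,\infty)$, with a relative error which is bounded uniformly in $g$. This limit has three properties.
\begin{enumerate}
\item It is continuous under locally uniform convergence of $g$. Indeed, the arcs ending at a fixed $t$ then converge, and so do their matrices $W$.
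\item The function attached to $g(\cdot+u)-d$ is $e^{-d}\omega_g(ke^{-u})$. This follows by rescaling \eqref{transfer}.
\item It determines $g$. Indeed, parametrize the curve by $A+B$ and conjugate by $\mathrm{diag}(1,i)$. Then \eqref{transfer} becomes the canonical system with Hamiltonian $\mathrm{diag}(A',B')$, and $i\omega_g(k)$ is its Weyl function at $ik$. The Weyl function is analytic, so de Branges' theorem applies.
\end{enumerate}

Return to the function $g$ of the noise. Over $n-1\le x\le n$ the transfer matrix is $\left(\begin{smallmatrix}\cosh k&h_n^{-1}\sinh k\\h_n\sinh k&\cosh k\end{smallmatrix}\right)$. Comparison with \eqref{szego} at $z=e^{-2k}$ gives, at $x=n$,
\begin{equation}\label{Wphi}
w_{11}=\frac{e^{kn}(\varphi_n^\sharp+\varphi_n)}{2h_{n+1}^{1/2}},\qquad
w_{21}=\frac{e^{kn}(\varphi_n^\sharp-\varphi_n)}{2h_{n+1}^{-1/2}},\qquad
w_{12}=\frac{e^{kn}(\tilde\varphi_n^\sharp-\tilde\varphi_n)}{2h_{n+1}^{1/2}} .
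\end{equation}
By (S3), $\omega_g(k)=m(e^{-2k})$. In view of property 2, regular variation of $m(1-u)$ with index $-\gamma$ is therefore equivalent to
\begin{equation}\label{rv}
\lim_{u\to\infty}\omega_{g_u}(k)/\omega_{g_u}(1)=k^{-\gamma},\qquad k>0 .
\end{equation}
By property 2, the function attached to $t\mapsto\gamma t$ is proportional to $k^{-\gamma}$. So $(R_\gamma)$ implies \eqref{rv}, by property 1.

Conversely, assume \eqref{rv}. The family $(g_u)$ is relatively compact; let $\tilde g$ be a limit point as $u\to\infty$. Then $\omega_{\tilde g}(k)$ is proportional to $k^{-\gamma}$. By properties 2 and 3, $\tilde g(\cdot+u)-\gamma u=\tilde g$ for every $u$. Since $\tilde g(0)=0$, we get $\tilde g(u)=\gamma u$, which proves $(R_\gamma)$.
\end{proof}

\section{Proofs}\label{proofs}
\subsection{Proof of Theorem~\ref{rate}}
By Lemma~\ref{laplace} and the compactness of $\mathcal S$, it suffices to prove that
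\begin{equation}\label{reduction}
s_N\hat\delta_N-\zeta(\Sigma_N)\to0\quad\text{in probability}.
\end{equation}
The same lemma shows that $M(\Sigma_N)$, $Q(\Sigma_N)$ and $1/Q(\Sigma_N)$ are tight. For $p=1$, \eqref{reduction} thus follows from \eqref{embed}. For $p>1$ we must control the other regressors of Section~\ref{mle}. Write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. Recall that $\varepsilon^*F\varepsilon$ has mean $\tr F$ and variance at most $2\|F\|_2^2$.

\emph{The stable regressors.} Fix $r<1$ and a polynomial $P=\sum_iP_iz^i$ of norm one in $L^2(f\,d\lambda/2\pi)$. By (S2) and Cauchy's estimates, $|P_i|\le K_rr^{-i}$. Hence the norm of $z^{-j}(P-\sum_{i<j}P_iz^i)$ is at most $K_r'r^{-j}$. In other words $\|T^j\|\le K_r'r^{-j}$, uniformly in $N$. The Taylor series of $1/\Phi$ has radius of convergence greater than one, so $\|R_j\|\le K$ for $j\ge1$. Since $\tr R_j=0$, we obtain for $i,j\ge1$
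$$
\varepsilon^*R_j\varepsilon=O_{\Pro}(\sqrt N),\qquad\varepsilon^*R_i^*R_j\varepsilon=\tr(R_i^*R_j)+O_{\Pro}(\sqrt N).
$$

Let $\Pi_N$ be the matrix which reverses the order of the coordinates. Every Toeplitz matrix $F$ satisfies $F^*=\Pi_NF\Pi_N$. Applied to $\Gamma_N$, this shows that $L^{-1}\Pi_NL$ is orthogonal. Hence $\|L^{-1}F^*L\|_2=\|L^{-1}FL\|_2$, and
$$
\|F\|_2^2=\tr\big[(L^{-1}FL)(L^{-1}F^*L)\big]\le\|L^{-1}FL\|_2^2 .
$$
Taking $F=\sum_{j\ge1}d_jS^j\Phi(S)^{-1}$, we get
$$
\Big\|\sum_{j\ge1}d_jR_j\Big\|_2^2\ge\frac{N-p}{\|\Phi(S)\|^2}\sum_{j\ge1}d_j^2 .
$$
So the matrices $(N^{-1}\tr R_i^*R_j)_{i,j\ge1}$ are uniformly positive definite for large $N$.

\emph{The cross terms.} By \eqref{R0}, the entries of $R_0$ are $\frac12\big(\sqrt{h_i/h_n}+\sqrt{h_n/h_i}\big)$ for $i<n$, and zero otherwise. Hence $\|R_0\|_2\le s_N$. Split $\{1,\dots,N\}$ greedily into at most $2\sqrt N+1$ intervals, each of which is a single point or has $\sum h_n\le A_N/\sqrt N$. The block diagonal part of $R_0$ has Hilbert--Schmidt norm at most $s_NN^{-1/4}$. The remaining part has rank at most $4\sqrt N+2$, because each of its block rows has rank at most two. Therefore $\|R_0\|_1\le Ks_NN^{1/4}$, and
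$$
\varepsilon^*R_0^*R_j\varepsilon=O_{\Pro}(s_NN^{1/4})=o_{\Pro}(s_N\sqrt N),\qquad j\ge1 .
$$

After scaling by $\mathrm{diag}(s_N,\sqrt N,\dots,\sqrt N)$, the normal equations are thus asymptotically block diagonal. Their right-hand side and the inverses of both diagonal blocks are tight. So $s_N\hat\delta_N=s_N\,\varepsilon^*R_0\varepsilon/\|R_0\varepsilon\|^2+o_{\Pro}(1)$, and \eqref{reduction} follows from \eqref{embed}.

\subsection{Proof of Theorem~\ref{main}}\label{proofmain}
\emph{Necessity.} Assume (i). Consider a subsequence along which $\Sigma_N\to\Sigma\in\mathcal S$ and $c_N/s_N\to\kappa\in[0,\infty]$. Along it $s_N\hat\delta_N\law\zeta(\Sigma)$, by \eqref{reduction} and Lemma~\ref{laplace}. Since $\zeta(\Sigma)\ne0$ a.s., $\kappa$ is finite. Since the limit in (i) is not zero, $\kappa>0$. That limit is therefore the law of $\kappa\zeta(\Sigma)$.

By Lemma~\ref{ident}, the numbers $\kappa$, $\tau(\Sigma)$ and $J(\Sigma)$ do not depend on the subsequence. Hence $c_N/s_N$, $\tau_N$ and $J(\Sigma_N)$ converge. Lemmas~\ref{tauber} and~\ref{weyl} now give (ii).

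\emph{Sufficiency.} Assume (ii). By Lemma~\ref{weyl}, $(R_\gamma)$ holds with $\gamma=2H-1$, so $0\le H\le1$. Let $\Sigma$ be a limit point of $\Sigma_N$. For $0<H<1$ its curve is $(t^{2-2H},t^{2H})_{0\le t\le1}$. For $H\in\{0,1\}$ it consists of two sides of the unit square. In all cases
\begin{equation}\label{upper}
\tau(\Sigma)=C(2)\le\int_0^2\sqrt{A'B'}\,dx=\tau^*(H).
\end{equation}
By Lemma~\ref{laplace}, the law of $\zeta(\Sigma)$ is determined by this curve and by $\tau(\Sigma)=\tau$. For $0<H<1$ it is therefore the law of \eqref{limit}. For $H=1$ the variables $U(2)$ and $V(2)$ are independent and $Q=U(2)^2/4$, so $\zeta=2V(2)/U(2)$. The case $H=0$ is symmetric. By \eqref{reduction}, $s_N\hat\delta_N\law\mathcal D(H,\tau)$.

\emph{The laws are distinct.} For the above curves $J=3H(1-H)/(2+H(1-H))$. So the last assertion of the theorem follows from Lemma~\ref{ident}.

\emph{Every law occurs.} The Cauchy law is given by the MA(1) example of Section~\ref{Results}. For $0<H<1$ define $h_n$ by \eqref{osc}, where $b_n$ is a constant $b\ge0$, or $\ln\ln(n+2)$, or $b\ln n$. Put $\beta_n=\tanh\big(\frac12\ln(h_n/h_{n+1})\big)$, so that \eqref{defh} holds. Then
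$$
\beta_n=O(n^{-3/4}\ln n),\qquad\beta_{n+1}-\beta_n=O(n^{-3/2}\ln n).
$$
The period of the sine near $n$ is of order $n^{3/4}$. Averaging over the periods gives
$$
A_N\sim\sum_{n\le N}n^{1-2H}I_0(b_n),\qquad B_N\sim\sum_{n\le N}n^{2H-1}I_0(b_n),\qquad I_0(b)=\frac1{2\pi}\int_0^{2\pi}e^{b\sin x}\,dx .
$$
If $\beta_n\to0$ and $\sum|\beta_{n+1}-\beta_n|<\infty$, the singular part of the spectral measure is carried by the point $z=1$ (\cite{PS}; see also \cite{Lukic}). Here $A_N\to\infty$ and $\sum\beta_n^2<\infty$. By (S1), the noise is regular.

For the first two choices of $b_n$, the sequence $I_0(b_n)$ is slowly varying. Hence $s_N\sim NI_0(b_N)/\tau^*(H)$ and $B_N/A_N\sim KN^{4H-2}$. Thus $(R_{2H-1})$ holds and $\tau_N\to\tau^*(H)/\lim I_0(b_N)$. These limits fill the interval $[0,\tau^*(H)]$, and the theorem is proved.

For $H=\frac12$ and $b_n=b\ln n$ we get $A_N\sim B_N=N^{1+b+o(1)}$, so $g(u)\to0$. In the notation of Lemma~\ref{weyl}, $\omega_g(e^{-u})=e^{g(u)}\omega_{g_u}(1)\to1$. This means that $m(r)\to1$, as stated after \eqref{osc}.

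\subsection{Proof of Theorem~\ref{classical}}
(a) If $\tau_N\to1$, then $U(2)=V(2)$ a.s.\ for every limit point $\Sigma$ of $\Sigma_N$. The martingales $U$ and $V$ then coincide, and $\zeta(\Sigma)$ has the Dickey--Fuller law. We conclude by \eqref{reduction}. Conversely, suppose that $N\hat\delta_N\law\mathcal D(\frac12,1)$. Then $\tau(\Sigma)\zeta(\Sigma)$ has this law for every limit point $\Sigma$, and Lemma~\ref{ident} gives $\tau(\Sigma)=1$.

(b) In the Poisson integrals at $r=1-u$, substitute $\lambda=ux$. On a small fixed neighborhood of $\lambda=0$, Potter's bounds \cite[Theorem 1.5.6]{BGT} allow dominated convergence. The rest of the circle contributes $O(u)$, by \eqref{regular}, and both $u/f(u)$ and $u\ln f(u)$ tend to $0$. Hence
$$
\frac{m(1-u)}{f(u)}\to\int_{\mathbb R}\frac{|x|^{1-2H}}{\pi(1+x^2)}\,dx,\qquad
\mathcal P[\ln f](1-u)-\ln f(u)\to\int_{\mathbb R}\frac{(1-2H)\ln|x|}{\pi(1+x^2)}\,dx=0 .
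$$
So $m(1-u)$ varies regularly with index $1-2H$, and $m(r)e^{-\mathcal P[\ln f](r)}\le K$ for $0<r<1$. (The logarithm of this last quantity is the entropy function of Bessonov and Denisov \cite{BD}.)

Recall from Lemma~\ref{weyl} that $w_{12}\le m(e^{-2k})\,w_{11}$. Together with \eqref{Wphi} and (S2), this gives at $x=N$
$$
4w_{12}w_{21}\le m(e^{-2k})\,e^{2kN}\big(\varphi_N^\sharp(e^{-2k})^2-\varphi_N(e^{-2k})^2\big)\le Ke^{2kN}.
$$
For $k=c/(2s_N)$ the left-hand side is $c^2G(c)$, computed for $\Sigma_N$. So every limit point $\Sigma$ of $\Sigma_N$ satisfies
\begin{equation}\label{type}
c^2G(c)\le Ke^{c\,\tau(\Sigma)},\qquad c>0 .
\end{equation}
By Lemma~\ref{weyl}, the curve of $\Sigma$ is $(t^{2-2H},t^{2H})$. Solving \eqref{transfer} by power series, we obtain
$$
G(c)={}_0F_1\Big(1+H;\frac{H(1-H)c^2}4\Big)\ {}_0F_1\Big(2-H;\frac{H(1-H)c^2}4\Big),
$$
where ${}_0F_1(b;z)=\sum_{j\ge0}z^j/(j!\,(b)_j)$. Since $\ln{}_0F_1(b;z)\sim2\sqrt z$ as $z\to\infty$, we have $\ln G(c)\sim c\,\tau^*(H)$. Thus \eqref{type} yields $\tau(\Sigma)\ge\tau^*(H)$, and \eqref{upper} gives the opposite inequality. Hence $\tau_N\to\tau^*(H)$, and Theorem~\ref{main} completes the proof.

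\end{document}
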